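# Traps and Strong-Field Limits of Quantum Splines via Spectral Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum splines whose Hamiltonian is large. This happens in two ways. First, a small penalization parameter $\sigma$ can sustain a large Hamiltonian. For every initial Hamiltonian and almost all $q$ targets in $\mathbf{SU}(N)$, the spline functional has at least $c\sigma^{-2q(N-1)}$ local minimizers. They trap the gradient flow of Lin, Lue, and Tran and, unless the targets commute, stay away from the targets as $\sigma\to0$. Second, the initial Hamiltonian may itself be large. The rescaled functional then $\Gamma$-converges to an explicit energy on pairs of isospectral paths, with no gap or nonresonance assumption. We solve the limit problem for a qubit with one target. Adiabatic steering and resonant driving contribute equally while the target turns the initial field by less than $\pi/\sqrt2$. From that angle on, it is optimal to switch the field off.

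**Contents**

1. Introduction
2. Quantum Splines with Large Hamiltonians
3. Analysis of the Spline Functional
   - 3.1 The Preparatory Steps
   - 3.2 The Traps for Small $\sigma$
   - 3.3 The Strong-Field Limit
   - 3.4 The Limiting Minimizers and Nearby Traps

## 1 Introduction

A quantum spline, in the sense of Brody, Holm, and Meier [4], is a unitary evolution that visits given targets at given times while its Hamiltonian varies as little as possible. Let $N\ge2$, $q\in\mathbb N$, and $I=[0,q]$. Let $\mathfrak h$ be the space of traceless Hermitian $N\times N$ matrices. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(Y^*X)$.

Given $H_0\in\mathfrak h$, we call $H\in W^{1,2}(I;\mathfrak h)$ *admissible* if $H(0)=H_0$. It generates a curve in $\mathbf{SU}(N)$ through
$$U'=-\mathrm iHU,\qquad U(0)=\mathrm{Id},\tag{1.1}$$
where the prime is the derivative in the physical time $x$. Write $u(H)=(U(1),\dots,U(q))$. For targets $p_1,\dots,p_q\in\mathbf{SU}(N)$, quantum splines are the equilibria of
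$$\mathcal J_\sigma(H)=\mathcal I(H)+\frac{P(u(H))}{\sigma^2},\qquad \mathcal I(H)=\frac12\int_I|H'|^2\,dx,\qquad P(u)=\frac12\sum_{j=1}^q\operatorname{dist}^2(u_j,p_j).\tag{1.2}$$
As in [4], the final Hamiltonian is free. Exact interpolation is the case $\sigma=0$, where $P/0$ means $0$ if $P=0$ and $\infty$ otherwise.

Lin, Lue, and Tran [10], building on [11], obtain quantum splines as asymptotic limits of a fourth-order gradient flow. For $\sigma=0$, minimizers exist by [5, Theorem 1.6]. These results neither describe the resulting curves nor say how many are stable.

In this article we ask: *what does a quantum spline look like when $H$ is large, so that $U$ makes many turns between consecutive knots?* Both the parameter $\sigma$ and the prescribed $H_0$ lead to this question.

When $\sigma$ is small, the penalty can balance a Hamiltonian of size $\sigma^{-2}$. Such an evolution resists the turning of its eigenvectors, as a gyroscope does, and the penalty acts mainly on its phases. This produces a lattice of stable splines (Theorem 2.1).

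When $H_0$ is large, even the optimal spline rotates rapidly. This is the situation whenever the transition frequencies are high compared with the inverse time between targets. We find the leading-order cost and shape of the optimal spline for all data (Theorem 2.2). We then solve the qubit case with one target (Theorem 2.3) and find traps close to the optimal cost (Theorem 2.4).

Quantum splines are piecewise Riemannian cubics [15]. Existence and multiplicity of cubics are studied by global variational methods in [6], and nearly geodesic cubics in [14]. Splines that wind many times around a cylinder appear in [7, Lemma 2.15]. Their winding numbers are topological, whereas $\mathbf{SU}(N)$ is simply connected. Traps for fidelity objectives in quantum control are discussed in [16], and gradient systems with wiggly energies in [12].

The closest precedents for Theorem 2.2 are the averaged metric of Bonnard and Caillau [3] and the averaged control system of Bombrun and Pomet [2]. Both concern one fast angle. Here there are $N-1$ fast angles, and their frequencies can vanish along an optimal curve. We also borrow three devices: Kato's parallel eigenframes [8], the pairing of $H$ with $U^*HU$ in Noakes's duality [13], and the recovery of $H$ from a prescribed $U$, as in [1].

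## 2 Quantum Splines with Large Hamiltonians

Let $\mathfrak a\subset\mathfrak h$ consist of the diagonal matrices, and let $\Lambda=\{m\in\mathfrak a:e^{-\mathrm im}=\mathrm{Id}\}$. This lattice has rank $N-1$ and minimal length $2\sqrt2\,\pi$. For $H\in\mathfrak h$, let $\kappa(H)\in\mathfrak a$ list the eigenvalues in nonincreasing order. The map $\kappa$ is Lipschitz. For $k\in\mathfrak a$, put $\operatorname{gap}k=\min_a(k_a-k_{a+1})$.

For a path $H$, denote by $H'^\perp(x)$ the component of $H'(x)$ orthogonal to all matrices commuting with $H(x)$. The *phase vector* of $H$ is
$$\Phi(H)\in\mathfrak a^q,\qquad \Phi_j(H)=\int_0^j\kappa(H)\,dx.$$

**Definition 2.1 (Traps).** Let $O\subset\mathfrak a^q$ be bounded and open, and let $d>0$. An admissible $H_*$ with $\mathcal J_\sigma(H_*)<\infty$ is a *trap of depth $d$ over $O$* if it minimizes $\mathcal J_\sigma$ on $\{\Phi\in\overline O\}$ and
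$$\mathcal J_\sigma\ge\mathcal J_\sigma(H_*)+d\quad\text{on }\{\Phi\in\partial O\}.$$
Its *well* is the set $\{\Phi\in O,\ \mathcal J_\sigma<\mathcal J_\sigma(H_*)+d\}$.

A trap is a local minimizer of $\mathcal J_\sigma$. It also confines the flow of [10, Theorem 2.1] with the free terminal condition. That flow evolves $U$ together with curves $\chi_j:[0,1]\to\mathbf{SU}(N)$ joining $p_j$ to $U(j)$. It moves $U$ continuously in $C^2$ and does not increase
$$\mathcal F_\sigma=\mathcal I(H)+\frac1{2\sigma^2}\sum_j\int_0^1|\chi_j'|^2\ \ge\ \mathcal J_\sigma(H).$$
Equality holds when the $\chi_j$ are minimizing geodesics. Hence a solution starting with $\Phi\in O$ and $\mathcal F_\sigma<\mathcal J_\sigma(H_*)+d$ never leaves the well.

**Definition 2.2 (Pinned targets).** For $m\in\mathfrak a^q$, set
$$\Pi(m)=\min_{W\in\mathbf{SU}(N)}P\big(We^{-\mathrm im_1}W^*,\dots,We^{-\mathrm im_q}W^*\big).$$
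This function is continuous and $\Lambda^q$-periodic. The targets are *pinned* if $\min_{\overline\Omega}\Pi<\min_{\partial\Omega}\Pi$ for some nonempty bounded open set $\Omega\subset\mathfrak a^q$.

**Theorem 2.1.** Fix $N$, $q$, and $H_0$.

(i) The pinned targets form an open set of full measure in $\mathbf{SU}(N)^q$ that contains every commuting tuple. If $q=1$ or $N=2$, all targets are pinned.

(ii) For pinned targets and $\varepsilon>0$, there is $c>0$ such that, for all small $\sigma>0$, the functional $\mathcal J_\sigma$ has at least
$$c\,\sigma^{-2q(N-1)}$$
traps of depth $c\sigma^{-2}$, over sets at mutual distance at least $1$. Throughout their wells, $u(H)$ is within $\varepsilon$ of a commuting tuple.

(iii) For arbitrary targets and $0<\sigma\le1$, a family of local minimizers whose phase vectors are at mutual distance at least $1$ has at most $C\sigma^{-2q(N-1)}$ members.

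(iv) If the targets commute, $\mathcal J_0$ has infinitely many traps. For large $E$, at least $cE^{q(N-1)/2}$ of them have energy at most $E$.

**Remark 2.1.** For noncommuting targets and small $\varepsilon$, the wells in (ii) stay a fixed distance from the targets as $\sigma\to0$. Their energies are of order $\sigma^{-4}$, so this is consistent with the penalty method of [11, Theorem 2], which starts from bounded energy. By (iii), the exponent is sharp for splines with separated phase vectors. We do not bound the number of local minimizers with nearly equal phase vectors.

We now turn to a large initial Hamiltonian. Fix $A\in\mathfrak h$, and consider a sequence of problems with
$$H_0=\lambda A,\qquad\lambda\to\infty,\qquad\sigma=\sigma_\lambda\ge0,\qquad\lambda\sigma\to s\in[0,\infty).\tag{2.1}$$

**Definition 2.3 (The effective energy).** Let $\mathcal Z$ be the set of triples $z=(K,L,u)$, with $K,L\in W^{1,2}(I;\mathfrak h)$ and $u\in\mathbf{SU}(N)^q$, such that
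$$\kappa(K)=\kappa(L)\ \text{ on }I,\qquad K(0)=L(0)=A,\qquad K(j)=u_jL(j)u_j^*\quad(1\le j\le q).$$
We give $\mathcal Z$ the topology of uniform convergence and define
$$\mathcal E(z)=\frac12\int_I\Big(|\kappa(K)'|^2+|K'^\perp|^2+|L'^\perp|^2\Big)dx,\qquad\mathcal E_s(z)=\mathcal E(z)+\frac{P(u)}{s^2}.$$
An admissible $H$ determines the element $z(H)=(H/\lambda,\ U^*HU/\lambda,\ u(H))$ of $\mathcal Z$.

**Theorem 2.2.** Assume (2.1), with arbitrary $A$ and arbitrary targets.

(i) If $H_\lambda$ is admissible and $\mathcal I(H_\lambda)=O(\lambda^2)$, then a subsequence of $z(H_\lambda)$ converges to some $z=(K,L,u)\in\mathcal Z$. Along it,
$$\lambda^{-2}\mathcal I(H_\lambda)=\mathcal E(z)+\tfrac12\big\|\lambda^{-1}H_\lambda'-K'-U_\lambda L'^\perp U_\lambda^*\big\|_{L^2}^2+o(1).\tag{2.2}$$

(ii) For every $z=(K,L,u)\in\mathcal Z$, there are admissible $H_\lambda$ with $u(H_\lambda)=u$, $z(H_\lambda)\to z$, and $\lambda^{-2}\mathcal I(H_\lambda)\to\mathcal E(z)$.

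(iii) We have $\lambda^{-2}\min\mathcal J_\sigma\to\min\mathcal E_s\le\frac12|A|^2$. If $H_\lambda$ minimizes $\mathcal J_\sigma$, then every limit $z$ in (i) minimizes $\mathcal E_s$, and
$$\lambda^{-1}H_\lambda'=K'+U_\lambda L'^\perp U_\lambda^*+o(1)\quad\text{in }L^2.\tag{2.3}$$

The term $K'^\perp$ is a slow turning of the eigenvectors of $H$, that is, adiabatic steering. The term $U_\lambda L'^\perp U_\lambda^*$ oscillates at the transition frequencies and represents resonant driving. It is invisible in the limit of $H_\lambda/\lambda$, although it contributes to the leading-order cost.

**Theorem 2.3.**

(i) A minimizer of $\mathcal E_s$ uses both mechanisms or neither: $K'^\perp=0$ a.e. if and only if $L'^\perp=0$ a.e.

(ii) Let $N=2$, $q=1$, $s=0$, and $A\ne0$. Let $\theta\in[0,\pi]$ be the angle between $A$ and $p_1Ap_1^*$. Then
$$\min\mathcal E_0=\tfrac12|A|^2\sin^2\alpha,\qquad\alpha=\min\Big\{\frac\theta{\sqrt2},\frac\pi2\Big\}.$$
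The minimizer is unique. It satisfies $|K'^\perp|=|L'^\perp|$ a.e. and $\min_I|K|=|K(1)|=|A|\cos\alpha$. For $\theta\ge\pi/\sqrt2$, it is $K=L=(1-x)A$.

**Theorem 2.4.** Assume (2.1). Suppose that $\mathcal E_s$ has a unique minimizer and that its path $K$ has simple spectrum on $I$, as in Theorem 2.3(ii) for $\theta<\pi/\sqrt2$. For every small $\eta>0$, there is $c>0$ such that, for large $\lambda$, the functional $\mathcal J_\sigma$ has at least $c\lambda^{q(N-1)}$ traps of depth $\eta\lambda^2$ that are not global minimizers and have energy at most $(\min\mathcal E_s+\eta)\lambda^2$.

## 3 Analysis of the Spline Functional

The argument is organized as follows.

**1. Preparatory Steps (§3.1).**
- We split $\mathcal I$ into the costs of moving eigenvalues and turning eigenvectors.
- We factor $U$ into two frames and a diagonal phase.

**2. Traps for Small $\sigma$ (§3.2).**
- At phase size $\mu$, changing the phases by a bounded amount costs $O(\mu)$, whereas turning the frames costs at least order $\mu^{3/2}$.
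- When $\mu\ll\sigma^{-2}\ll\mu^{3/2}$, the periodic function $\Pi$ therefore confines the phases.

**3. The Strong-Field Limit (§3.3).**
- The lower bound comes from the asymptotic orthogonality of the two terms in (2.3).
- For the upper bound, we close the small spectral gaps and prescribe $U$ directly.

**4. Limiting Minimizers and Nearby Traps (§3.4).**
- We study the first variation of $\mathcal E$ and reduce the qubit problem to the plane.
- The factorization of $U$ forces the phases of almost optimal curves to lie near a lattice.

The constants $c,C>0$ may depend on the fixed data, but not on $\sigma$, $\lambda$, or the parameters $n,\delta$ below.

### 3.1 The Preparatory Steps

Sublevel sets of $\mathcal I$ are compact under uniform convergence, and $u$ and $\Phi$ are continuous in that topology. Thus, for any closed $F\subset\mathfrak a^q$, the functional $\mathcal J_\sigma$ attains its minimum on $\{\Phi\in F\}$ whenever it is finite somewhere on that set.

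**Lemma 3.1.** If $H\in W^{1,2}(I;\mathfrak h)$, then $|H'|^2=|\kappa(H)'|^2+|H'^\perp|^2$ a.e.

*Proof.* Take a point where $H$ and $\kappa(H)$ are differentiable. By first-order perturbation theory [9, Chapter II, Theorem 5.4], the entries of $\kappa(H)'$ are the eigenvalues of the compressions of $H'$ to the eigenspaces of $H$. The direct sum of these compressions is $H'-H'^\perp$. ∎

Suppose that $H$ has simple spectrum on $[y,q]$, and write $\kappa=\kappa(H)$. A *parallel frame* of $H$ is a map $W\in W^{1,2}([y,q];\mathbf{SU}(N))$ such that $H=W\kappa W^*$ and $W^*W'$ has zero diagonal. Any $W^{1,2}$ eigenframe becomes parallel after multiplication by a suitable diagonal factor. A parallel frame is determined by $W(y)$.

**Lemma 3.2.** In this situation,
$$U(x)=W(x)\exp\Big(-\mathrm i\int_y^x\kappa\Big)V(x)^*,\qquad |V'|=|W'|\le\frac{|H'^\perp|}{\operatorname{gap}\kappa},\tag{3.1}$$
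where $V$ is the parallel frame of $U^*HU$ with $V(y)=U(y)^*W(y)$.

*Proof.* The bound on $W'$ follows from $W^*H'W=\kappa'+[W^*W',\kappa]$. Put $D=\exp(-\mathrm i\int_y^x\kappa)$ and $V=U^*WD$. Then $V\kappa V^*=U^*HU$, and (1.1) gives $V'=U^*W'D$. Hence $|V'|=|W'|$, and $V^*V'=D^*W^*W'D$ has zero diagonal. ∎

### 3.2 The Traps for Small $\sigma$

For $m\in\mathfrak a^q$, let $k_m$ minimize $\frac12\int_I|k'|^2$ among the paths $k\in W^{1,2}(I;\mathfrak a)$ with $k(0)=0$ and $\int_0^jk=m_j$ for all $j$. Denote the minimum by $Q(m)$. Then $Q$ is a positive definite quadratic form, and every such $k$ satisfies
$$\tfrac12\|k'\|_{L^2}^2=Q(m)+\tfrac12\|k'-k_m'\|_{L^2}^2.\tag{3.2}$$
The path $k_m$ is linear in $m$ and quadratic in $x$ between knots. In particular, $|k_m'|\le C|m|$ and $|k_m(x)|\le C|m|x$.

Choose $\rho\in\mathfrak a$ with $\operatorname{gap}\rho>0$. The path $x(2q-x)\rho$ is one of the $k_m$, since its derivative is orthogonal to $h'$ whenever $h(0)=0$ and $\int_Ih=0$. Perturbing and scaling it, we find a nonempty open cone $\mathcal C\subset\mathfrak a^q$ such that
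$$\operatorname{gap}k_n(x)\ge c|n|x\qquad(n\in\mathcal C,\ x\in I).\tag{3.3}$$

**Lemma 3.3.** For $n\in\mathcal C$ with $\mu=|n|\ge1$, there is an admissible $H$ with
$$P(u(H))=\Pi(n),\qquad|\Phi(H)-n|\le C/\mu,\qquad\mathcal I(H)\le Q(n)+C_1\mu.$$

*Proof.* Let $W_0$ attain the minimum defining $\Pi(n)$, and put $G=W_0k_nW_0^*$. Fix a smooth real function $f$ with $f(0)=0$, $f'(0)=1$, and $f=0$ on $[1,\infty)$. Set $h(x)=f(\mu x)/\mu$ and $S=e^{-\mathrm ihH_0}$. The curve
$$U(x)=S(x)W_0\exp\Big(-\mathrm i\int_0^xk_n\Big)W_0^*$$
has the admissible Hamiltonian $H=h'H_0+SGS^*$, and $U(j)=W_0e^{-\mathrm in_j}W_0^*$. On $[1/\mu,q]$, we have $H=G$ and $\kappa(H)=k_n$. On $[0,1/\mu]$, we have $|H|+|k_n|\le C$ and $|H'|\le C\mu$. The estimates follow. ∎

**Lemma 3.4 (Rigidity).** Fix $b>0$. There are $C_2,C,\delta_0>0$ with the following property. Let $n\in\mathcal C$ and $\mu=|n|\ge1$, and let $H$ be admissible with $|\Phi(H)-n|\le b$. Then
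$$\mathcal I(H)\ge Q(n)-C_2\mu.\tag{3.4}$$
If, in addition, $\mathcal I(H)\le Q(n)+\delta\mu^{3/2}$ with $\mu^{-1/2}\le\delta\le\delta_0$, then some $W_0\in\mathbf{SU}(N)$ satisfies
$$\big|U(j)-W_0e^{-\mathrm i\Phi_j(H)}W_0^*\big|\le C\delta^{1/4}\qquad(1\le j\le q).\tag{3.5}$$

*Proof.* Write $\kappa=\kappa(H)$ and $m_j=\Phi_j(H)-j\kappa(H_0)$. Then $|m-n|\le C$, so $Q(m)\ge Q(n)-C_2\mu$. Lemma 3.1, together with (3.2) for $k=\kappa-\kappa(H_0)$, gives
$$\mathcal I(H)=Q(m)+\tfrac12\|\kappa'-k_m'\|_{L^2}^2+\tfrac12\|H'^\perp\|_{L^2}^2.$$
This proves (3.4). Under the additional assumption, both squared norms are at most $C\delta\mu^{3/2}$, because $\mu\le\delta\mu^{3/2}$.

Put $y=(\delta/\mu)^{1/2}<1$. Since $\mu y\ge\delta^{-1/2}$, we obtain
$$|\kappa(x)-k_n(x)|\le C+C(\delta\mu^{3/2}x)^{1/2}\le C\delta^{1/4}\mu\max\{x,y\}.\tag{3.6}$$
On $[0,y]$, this yields $|H|=|\kappa|\le C\mu y$. Therefore
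$$|U(y)-\mathrm{Id}|\le\int_0^y|\kappa|\le C\mu y^2=C\delta.$$

On $[y,q]$, the bounds (3.3) and (3.6) give $\operatorname{gap}\kappa(x)\ge c\mu x$ if $\delta_0$ is small. Thus Lemma 3.2 applies, and by the Cauchy–Schwarz inequality,
$$\int_y^q|V'|=\int_y^q|W'|\le C(\delta\mu^{3/2})^{1/2}(\mu^2y)^{-1/2}=C\delta^{1/4}.$$
Both $W(j)$ and $V(j)$ are therefore within $C\delta^{1/4}$ of $W_0=W(y)$. Since $\int_y^j\kappa=\Phi_j(H)+O(\delta)$, formula (3.1) gives (3.5). ∎

**The Proof of Theorem 2.1.**

**(i).** The pinned condition is open, since $\Pi$ depends continuously on the targets in the uniform norm.

The distance from the closed set of commuting tuples in $\mathbf{SU}(N)^q$ is Lipschitz, hence differentiable a.e. At a point of differentiability outside that set, every shortest geodesic to the set starts along the negative gradient. So almost every target tuple has a unique nearest commuting tuple. A commuting tuple trivially has one as well.

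Commuting unitary matrices are simultaneously diagonalizable. For these targets, the global minimizers of $\Pi$ therefore form finitely many cosets of $\Lambda^q$. A small ball about one minimizer serves as $\Omega$. This also covers all targets when $q=1$.

For $N=2$, use unit quaternions. Write $p_j=c_j+v_j$ with real part $c_j$, and let $m_j=\operatorname{diag}(\varphi_j,-\varphi_j)$. Then
$$\Pi(m)=\min_{\omega\in S^2}\sum_j\arccos^2\big(c_j\cos\varphi_j+\langle v_j,\omega\rangle\sin\varphi_j\big).$$
At a global minimizer $(\omega,\varphi)$, each $\varphi_j$ maximizes the corresponding argument of $\arccos$. All these arguments are then nonnegative, so the sum is smooth there.

*Case $1^\circ$: $c_j\ne0$.* Maximality gives $\cos\varphi_j\ne0$.

*Case $2^\circ$: $c_j=0$.* If $\langle v_j,\omega\rangle=0$, both choices $\varphi_j=\pm\pi/2$ would give global minimizers. The $\omega$-gradients at these two points differ by $\pm2\pi v_j\ne0$, which is impossible. Hence $\langle v_j,\omega\rangle\ne0$ and $\sin\varphi_j=\pm1$.

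In each coordinate $\varphi_j$, the global minimizers of $\Pi$ thus avoid a fixed coset of $\pi\mathbb Z$. These cosets divide $\mathfrak a^q$ into open boxes, and a box containing a minimizer serves as $\Omega$.

**(ii).** Choose $n_0\in\Omega$ and $\eta>0$ with
$$\Pi(n_0)=P_*:=\min_{\overline\Omega}\Pi,\qquad\min_{\partial\Omega}\Pi=P_*+3\eta.$$
Fix an integer $\ell$ so large that the sets $\Omega+\nu$, $\nu\in\ell\Lambda^q$, are at mutual distance at least $1$. Consider $n=n_0+\nu\in\mathcal C$ and $O=\Omega+\nu$, and suppose that $\mu=|n|$ satisfies
$$C_3(1+P_*/\sigma^2)^{2/3}\le\mu\le c_3\sigma^{-2}.\tag{3.7}$$
The constant $C_3$ will be large and $c_3$ small. Put
$$T=Q(n)+P_*/\sigma^2+(C_1+1)\mu.$$
By Lemma 3.3, some admissible $H$ has $\Phi(H)\in O$ and $\mathcal J_\sigma(H)\le T-\mu$.

Now take any admissible $H$ with $\Phi(H)\in\overline O$ and $\mathcal J_\sigma(H)\le T$. We apply Lemma 3.4 with $b=\operatorname{diam}\Omega$. For small $c_3$, (3.4) gives
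$$P(u(H))\le P_*+(C_1+C_2+1)\mu\sigma^2\le P_*+\eta.$$
Moreover, $\mathcal I(H)\le Q(n)+\delta\mu^{3/2}$, where
$$\mu^{-1/2}\le\delta:=\frac{T-Q(n)}{\mu^{3/2}}\le C_3^{-3/2}+(C_1+1)C_3^{-1/2}.$$
For large $C_3$, (3.5) shows that $u(H)$ is within $\varepsilon$ of a commuting tuple, and that
$$\Pi(\Phi(H))\le P(u(H))+\eta\le P_*+2\eta.$$
By periodicity of $\Pi$, it follows that $\Phi(H)\notin\partial O$.

A minimizer on $\{\Phi\in\overline O\}$ is therefore a trap of depth $\mu$, and its well lies in $\{\mathcal J_\sigma\le T\}$. For small $\sigma$, condition (3.7) holds whenever $\frac12c_3\sigma^{-2}\le\mu\le c_3\sigma^{-2}$. This part of $\mathcal C$ contains at least $c\sigma^{-2q(N-1)}$ points of $n_0+\ell\Lambda^q$.

**(iii).** Let $H$ be a local minimizer, and put $H^t=H-t(H-H_0)$. Then $\mathcal I(H^t)=(1-t)^2\mathcal I(H)$. Duhamel's formula and the Lipschitz continuity of $P$ give, for $t>0$,
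$$|P(u(H^t))-P(u(H))|\le Ct\|H-H_0\|_{L^1}\le Ct\|H'\|_{L^2}.$$
Letting $t\downarrow0$ in $\mathcal J_\sigma(H^t)\ge\mathcal J_\sigma(H)$, we find $\|H'\|_{L^2}\le C\sigma^{-2}$. Hence $|\Phi(H)|\le C\sigma^{-2}$, and a volume comparison in $\mathfrak a^q$ proves the bound.

**(iv).** By the proof of (i), we may choose $\Omega$ with $P_*=0$. The proof of (ii) then applies with $\sigma=0$ for every $\mu\ge C_3$, since finite energy forces $P(u(H))=0$. The resulting trap has energy at most $C\mu^2$. Counting the lattice points with $C_3\le\mu\le(E/C)^{1/2}$ completes the proof. ∎

### 3.3 The Strong-Field Limit

A *framed path* for $u\in\mathbf{SU}(N)^q$ is a $W^{1,2}$ map
$$(W,k,V):I\to\mathbf{SU}(N)\times\mathfrak a\times\mathbf{SU}(N)$$
that is constant near each of $0,\dots,q$ and satisfies
$$W(0)=V(0),\qquad W(0)k(0)W(0)^*=A,\qquad W(j)V(j)^*=u_j.$$
Its energy is
$$\widehat{\mathcal E}=\frac12\int_I\Big(|k'|^2+|[W^*W',k]|^2+|[V^*V',k]|^2\Big)dx.$$

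**Lemma 3.5.** For a smooth framed path, there are admissible $H_\lambda$ with $u(H_\lambda)=u$ and
$$H_\lambda=\lambda WkW^*+O(1),\qquad U_\lambda^*H_\lambda U_\lambda=\lambda VkV^*+O(1),\qquad\mathcal I(H_\lambda)=\lambda^2\widehat{\mathcal E}+O(\lambda).$$
The errors are uniform on $I$ and over $C^2$-bounded families of framed paths.

*Proof.* Put $\Theta(x)=\lambda\int_0^xk+\vartheta(x)$. Since $\mathfrak a/\Lambda$ is compact, we can choose a smooth $\vartheta:I\to\mathfrak a$ that vanishes near $0$, is bounded in $C^2$ independently of $\lambda$, and makes $\Theta(j)\in\Lambda$ for every $j$.

Set $D=e^{-\mathrm i\Theta}$ and $U_\lambda=WDV^*$. Then $U_\lambda(0)=\mathrm{Id}$ and $U_\lambda(j)=u_j$. With $K=WkW^*$ and $B=V^*V'$, the Hamiltonian is
$$H_\lambda=\mathrm iU_\lambda'U_\lambda^*=\lambda K+W\vartheta'W^*+\mathrm iW'W^*-\mathrm iWDBD^*W^*.$$
Thus $H_\lambda(0)=\lambda A$. Since $U_\lambda^*KU_\lambda=VkV^*$, the first two estimates follow.

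Differentiating once more gives
$$\lambda^{-1}H_\lambda'=K'+Z+O(\lambda^{-1}),\qquad Z=WD[B,k]D^*W^*.$$
Here $|K'|^2=|k'|^2+|[W^*W',k]|^2$ and $|Z|=|[B,k]|$. By integration by parts, the cross term satisfies
$$\int_I\langle K',Z\rangle=\int_I\big\langle K',(\lambda^{-1}H_\lambda-K)'\big\rangle+O(\lambda^{-1})=O(\lambda^{-1}).$$
This proves the energy estimate. ∎

An element of $\mathcal Z$ need not have continuous eigenframes where eigenvalues meet. The next lemma removes this difficulty.

**Lemma 3.6.** For $z=(K,L,u)\in\mathcal Z$, there is a sequence of smooth framed paths for $u$ along which $(WkW^*,VkV^*,k)\to(K,L,\kappa(K))$ uniformly and $\limsup\widehat{\mathcal E}\le\mathcal E(z)$.

*Proof.* **• Closing the small gaps.** Write $\kappa=\kappa(K)$ and $g_a=\kappa_a-\kappa_{a+1}$. Let $k^\varepsilon:I\to\mathfrak a$ have the consecutive gaps $(g_a-\varepsilon)_+$. Then $|k^\varepsilon-\kappa|\le C\varepsilon$. Also $k^\varepsilon\to\kappa$ in $W^{1,2}$, because $g_a'=0$ a.e. on $\{g_a=0\}$.

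Define $K^\varepsilon,L^\varepsilon$ by keeping the eigenvectors of $K,L$ and replacing $\kappa$ with $k^\varepsilon$. This is well defined, since equal eigenvalues remain equal. We still have $K^\varepsilon(0)=L^\varepsilon(0)$ and $K^\varepsilon(j)=u_jL^\varepsilon(j)u_j^*$.

**• Local frames.** Fix $x_0\in I$, and group the indices into blocks according to the eigenvalues of $K(x_0)$. Near $x_0$, the gaps between blocks are positive and those within blocks are less than $\varepsilon$. The spectral projections onto the blocks are smooth functions of $K$. Hence there is a local $W^{1,2}$ map $W$ into $\mathbf{SU}(N)$ for which $W^*KW$ is block diagonal, with the blocks in order. Since $k^\varepsilon$ is scalar on each block, $K^\varepsilon=Wk^\varepsilon W^*$. We claim that
$$|[W^*W',k^\varepsilon]|\le|K'^\perp|\quad\text{a.e.}\tag{3.8}$$

Fix a point of differentiability. Multiplying $W$ on the right by a constant block diagonal unitary does not change the left side, so we may assume $W^*KW=\kappa$ at that point. For $a,b$ in different blocks, we then have
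$$(W^*K'W)_{ab}=(\kappa_b-\kappa_a)(W^*W')_{ab},$$
and these are entries of $W^*K'^\perp W$. Now (3.8) follows, because $|k^\varepsilon_a-k^\varepsilon_b|\le|\kappa_a-\kappa_b|$ and $k_a^\varepsilon=k_b^\varepsilon$ within a block. The same construction gives a frame $V$ for $L^\varepsilon$.

**• Joining the frames.** Partition $I$ into finitely many intervals carrying such frames, with the knots among the endpoints. At a fixed $x$, two frames of $K^\varepsilon(x)$ differ by an element of the centralizer of $k^\varepsilon(x)$, and likewise for $L^\varepsilon(x)$. This centralizer has the form $\mathbf S(\mathbf U(n_1)\times\dots\times\mathbf U(n_r))$ and is connected. Moving within it, with $k$ held fixed, costs no energy.

We join consecutive pieces by such motions. At the knot $j$, we route the motion through a pair $(W,V)=(u_jV,V)$ and rest there. At the start, we choose $W_0$ with $A=W_0\kappa(A)W_0^*$ and rest at $(W_0,\kappa(A),W_0)$. We then move $k$ linearly to $k^\varepsilon(0)$ in time $\varepsilon$, at cost $O(\varepsilon)$, and join the first piece.

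Give these insertions total duration $O(\varepsilon)$. Speed up the original pieces by factors $1+O(\varepsilon)$ so that the rests occur at the knots. The resulting framed path has
$$\widehat{\mathcal E}\le\frac{1+C\varepsilon}2\int_I\Big(|(k^\varepsilon)'|^2+|K'^\perp|^2+|L'^\perp|^2\Big)dx+C\varepsilon,$$
and the required uniform convergence holds as $\varepsilon\to0$.

Finally, mollify and project $W,V$ back onto $\mathbf{SU}(N)$. This preserves the constant values near the knots and approximates the path in $W^{1,2}$, where $\widehat{\mathcal E}$ is continuous. ∎

**The Proof of Theorem 2.2.**

**(i).** Put $K_\lambda=H_\lambda/\lambda$ and $L_\lambda=U_\lambda^*K_\lambda U_\lambda$. By (1.1), $L_\lambda'=U_\lambda^*K_\lambda'U_\lambda$. Both paths are thus bounded in $W^{1,2}$. Along a subsequence they converge weakly and uniformly, and $u(H_\lambda)$ converges. The limit $z$ lies in $\mathcal Z$.

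The fields $Y\in L^2(I;\mathfrak h)$ with $U_\lambda YU_\lambda^*\rightharpoonup0$ form a closed subspace $\mathcal N$. For $\xi\in C^1(I;\mathfrak h)$, equation (1.1) gives
$$U_\lambda\,\mathrm i[L_\lambda,\xi]\,U_\lambda^*=\lambda^{-1}\big(U_\lambda\xi'U_\lambda^*-(U_\lambda\xi U_\lambda^*)'\big).$$
The left side is bounded, and the right side tends to zero in distributions. Since $L_\lambda\to L$ uniformly, $\mathrm i[L,\xi]\in\mathcal N$. Every field orthogonal to $\mathcal N$ therefore commutes with $L$ a.e., and so is orthogonal to $L'^\perp$. Hence $L'^\perp\in\mathcal N$.

Write $Z_\lambda=U_\lambda L'^\perp U_\lambda^*$. In $L^2$, we have $\|Z_\lambda\|=\|L'^\perp\|$ and
$$\langle K',Z_\lambda\rangle\to0,\qquad\langle K_\lambda',K'\rangle\to\|K'\|^2,\qquad\langle K_\lambda',Z_\lambda\rangle=\langle L_\lambda',L'^\perp\rangle\to\|L'^\perp\|^2.$$
Consequently,
$$\|K_\lambda'-K'-Z_\lambda\|^2=\|K_\lambda'\|^2-\|K'\|^2-\|L'^\perp\|^2+o(1).$$
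By Lemma 3.1, this is (2.2).

**(ii).** Lemmas 3.5 and 3.6 and a diagonal argument give $H_\lambda$ with $u(H_\lambda)=u$, $z(H_\lambda)\to z$, and $\limsup\lambda^{-2}\mathcal I(H_\lambda)\le\mathcal E(z)$. Part (i) supplies the reverse inequality.

**(iii).** The choice $K=L=(1-x)_+A$, $u_j=p_j$ has $\mathcal E_s=\frac12|A|^2$. The recovery sequences in (ii) keep $u$ fixed, so $\limsup\lambda^{-2}\min\mathcal J_\sigma\le\inf\mathcal E_s$.

Part (i) therefore applies to minimizers. Along a convergent subsequence, $\liminf P(u(H_\lambda))/(\lambda\sigma)^2\ge P(u)/s^2$. Comparing this and (2.2) with the upper bound shows that $z$ minimizes $\mathcal E_s$, that the minima converge, and that the squared norm in (2.2) tends to zero. ∎

**Remark 3.1.** This proof uses only that $P$ is continuous, nonnegative, and vanishes somewhere. Theorem 2.2 therefore also holds for the pure-state penalty of [4].

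### 3.4 The Limiting Minimizers and Nearby Traps

**The Proof of Theorem 2.3.**

**(i).** By Lemma 3.1,
$$\mathcal E=\frac12\int_I\big(|K'|^2+|L'|^2-|\kappa(K)'|^2\big)\,dx.$$
Let $X,Y:I\to\mathfrak{su}(N)$ be Lipschitz, with $X(0)=Y(0)=0$ and $X(j)=u_jY(j)u_j^*$. The variation $(e^{tX}Ke^{-tX},e^{tY}Le^{-tY},u)$ stays in $\mathcal Z$ and preserves the spectrum. At a minimizer, it gives
$$\int_I\big(\langle[K,K'],X'\rangle+\langle[L,L'],Y'\rangle\big)\,dx=0.$$
Thus $[K,K']$ and $[L,L']$ equal constants $M_j$ and $R_j$ a.e. on $(j-1,j)$. With $M_{q+1}=R_{q+1}=0$, the terms at the knots give
$$M_j-M_{j+1}=-u_j(R_j-R_{j+1})u_j^*.$$
Hence all $M_j$ vanish if and only if all $R_j$ vanish. This proves (i), since $K'^\perp=0$ exactly when $[K,K']=0$, and likewise for $L$.

**(ii).** Here $\mathfrak h\cong\mathbb R^3$. Put $r=|K|=|L|$, so that $|\kappa(K)'|=|r'|$.

*Case $1^\circ$: $r$ vanishes somewhere.* The Cauchy–Schwarz inequality gives $\mathcal E\ge\frac12|A|^2$. Equality requires $r=(1-x)|A|$ and $K'^\perp=L'^\perp=0$, that is, $K=L=(1-x)A$.

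*Case $2^\circ$: $r>0$ on $I$.* Write $K=r\omega_1$ and $p_1Lp_1^*=r\omega_2$ with unit vectors $\omega_1,\omega_2$. These start at angle $\theta$ from each other and agree at $x=1$. Define
$$\varphi(x)=\int_0^x\big(|\omega_1'|^2+|\omega_2'|^2\big)^{1/2},\qquad w=re^{\mathrm i\varphi}\in\mathbb C.$$
Then $\mathcal E=\frac12\int_0^1|w'|^2$, and
$$\theta\le\int_0^1\big(|\omega_1'|+|\omega_2'|\big)\le\sqrt2\,\varphi(1).\tag{3.9}$$
Thus $w$ starts at $|A|$ and reaches a nonzero point of the ray of argument $\alpha$.

If $\alpha=\pi/2$, this forces $\mathcal E>\frac12|A|^2$, so Case $1^\circ$ provides the unique minimizer.

If $\alpha<\pi/2$, it gives $\mathcal E\ge\frac12|A|^2\sin^2\alpha$. Equality holds exactly when
$$w(x)=(1-x)|A|+x|A|\cos\alpha\,e^{\mathrm i\alpha}.$$
Both inequalities in (3.9) are then equalities. This means that $\omega_1$ and $\omega_2$ move toward each other along the unique shortest arc, each through the angle $\varphi/\sqrt2$. These conditions define exactly one element of $\mathcal Z$ with $u_1=p_1$. Its energy is below that of Case $1^\circ$, and it has the stated properties. ∎

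**The Proof of Theorem 2.4.**

Let $z=(K,L,u)$ be the minimizer, and put $E_*=\mathcal E_s(z)$. Let $W_*,V_*$ be parallel frames of $K,L$ with a common initial value $W_0$. The matrix $W_*(j)^*u_jV_*(j)$ commutes with $\kappa(K(j))$, so it equals $e^{-\mathrm i\beta_j}$ for some $\beta_j\in\mathfrak a$.

**• Quantization of the phases.** We claim that, for small $\eta$ and large $\lambda$,
$$\mathcal J_\sigma(H)\le(E_*+2\eta)\lambda^2\quad\Longrightarrow\quad\operatorname{dist}\big(\Phi(H),\beta+\Lambda^q\big)<1.\tag{3.10}$$
Otherwise, along a subsequence, there are $H_\lambda$ violating the conclusion with $\limsup\lambda^{-2}\mathcal J_\sigma(H_\lambda)\le E_*$. Theorem 2.2(i) and uniqueness give $z(H_\lambda)\to z$. In particular, the gaps of $H_\lambda/\lambda$ are eventually bounded below. Lemma 3.2 with $y=0$ yields
$$e^{-\mathrm i\Phi_j(H_\lambda)}=W_\lambda(j)^*U_\lambda(j)V_\lambda(j),$$
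where the parallel frames start at $W_0$ and are bounded in $W^{1,2}$. Their weak limits are parallel frames of $K,L$, so they converge uniformly to $W_*,V_*$. The right side thus tends to $e^{-\mathrm i\beta_j}$, a contradiction.

**• Counting.** By Lemma 3.6, there is a smooth framed path for $u$ with
$$\operatorname{gap}k>0,\qquad\widehat{\mathcal E}+P(u)/s^2<E_*+\eta/2.$$
Fix $f\in C_c^\infty(0,1)$ with $\int f=1$. Both inequalities persist when $k$ is replaced by $k+\sum_jf(x-j+1)\tau_j$, for $\tau$ in a small fixed ball of $\mathfrak a^q$. For large $\lambda$, Lemma 3.5 gives admissible $H^\tau$ with
$$\mathcal J_\sigma(H^\tau)\le(E_*+\eta)\lambda^2,\qquad\Phi_j(H^\tau)=\lambda\Big(\int_0^jk+\tau_1+\dots+\tau_j\Big)+O(1),$$
uniformly in $\tau$.

Let $\tau$ run through a grid of mesh $C/\lambda$, with $C$ so large that these phase vectors are more than $2$ apart. By (3.10), they lie in at least $c\lambda^{q(N-1)}$ different unit balls centered on $\beta+\Lambda^q$. Again by (3.10), $\mathcal J_\sigma>(E_*+2\eta)\lambda^2$ whenever $\Phi$ lies on the boundary of such a ball. Each of these balls therefore carries a trap of depth $\eta\lambda^2$ and energy at most $(E_*+\eta)\lambda^2$.

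By Theorem 2.2(iii), all global minimizers have $\Phi=\lambda\Phi(K)+o(\lambda)$. They therefore account for only $o(\lambda^{q(N-1)})$ of these balls, which completes the proof. ∎
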